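# A high dimensional median with dimension-free stability and robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A median of a point cloud should barely move when the points are perturbed, and should ignore a minority of outliers. The center of the spherical cluster model was recently proposed, on experimental grounds, as a parameterized high dimensional median. We ask whether a family of centers issued from the center of mass can provably have both properties, with constants independent of the dimension. We make three contributions.

First, we show that a single outlier moves the spherical cluster center arbitrarily far. Second, for every $\eta\in(0,1/2)$ we construct a center $T_\eta$, computable to any precision in polynomial time. For $\eta\le 1/4$, it is $(1+O(\eta))$-Lipschitz for the root mean square displacement of the points. It also lies within $O(\sqrt\eta\,\sigma)$ of the mean of every subset holding a fraction $1-\eta$ of the points, where $\sigma$ is the largest directional standard deviation of that subset. The constants are absolute, and both orders in $\eta$ are optimal. For displacements measured in spectral norm, the Lipschitz constant is $1+O(\sqrt{\eta\log 2d})$. Finally, using a different center, we show that in dimension $d\ge2$ a $(1+\varepsilon)$-approximation of the Fermat-Weber cost requires, and admits, a Lipschitz constant of order $\varepsilon^{-1/2}$ for the maximum displacement.

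## 1 Introduction

**Cluster centers.** The spherical cluster (SC) model [2] summarizes a point cloud by a sphere, and charges the points lying outside it. Cazals, Commaret and Goldenberg [1] proved that its center is unique and designed an exact solver. They also suggested from experiments that this center, which starts at the center of mass, acts as a parameterized median in high dimension. We turn this suggestion into a precise problem and solve it.

**Geometric medians.** Each classical candidate has a known weakness. The center of mass is 1-Lipschitz but follows any outlier. The Fermat-Weber point is not Lipschitz [3], and a constant fraction of outliers can displace it by order $\sqrt d$ standard deviations [5]. The Tukey median avoids this factor on Gaussian data [6], but evaluating Tukey depth is NP-hard [7]. The projection median is Lipschitz and resists outliers [3], but its known Lipschitz bound grows like $\sqrt d$ [4].

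**Robust means.** Algorithmic robust statistics provides polynomial-time estimators with error $O(\sqrt\eta\,\sigma)$ under a fraction $\eta$ of outliers [8, 9]. They reweight the points until the covariance has a small top eigenvalue. Later versions are faster [10], cope with heavy tails [11], are equivariant [12], or tolerate any $\eta<1/2$ [13].

Two lines of work come close to stability. The first bounds the error when the inliers are also displaced [14, 15]. The resulting bound on the change of the output keeps a term $\sqrt\eta\,\sigma$, however small the displacement. The second stabilizes convex relaxations against the replacement of one point, for differential privacy [16]. To our knowledge, no polynomial-time estimator with dimension-free error was known to have a dimension-free Lipschitz constant.

**Contributions.** Our main result is such an estimator (Theorem 1). Its Lipschitz bound holds for all pairs of inputs, without any distributional or genericity assumption, and tends to that of the center of mass as $\eta\to0$. It yields a Lipschitz mean estimator with sub-Gaussian error on heavy-tailed data (Corollary 2). We also determine, up to constants, the trade-off between stability and Fermat-Weber cost, the two criteria studied in [3, 4] (Theorem 2).

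We borrow spectral reweighting from [8–11], strongly convex penalties from [16], the smoothing of a maximum from [18], and a common-neighbor argument from [17]. The new step is a sensitivity inequality for the regularized weights which involves neither the dimension nor the positions of the outliers (Proposition 3).

The proofs and the pseudo-code are gathered in the Supporting Information.

## 2 Centers of point clouds: stability and robustness

### 2.1 Notations

A *cloud* is a tuple $X=(x_1,\dots,x_n)$ of points of $\mathbb R^d$. We write $|x|$ for the Euclidean norm, and $\operatorname{avg}$ for the average over indices $i$ or over ordered pairs $(i,j)$. The center of mass is $\bar x$, and $X^\circ=(x_i-\bar x)_i$ is the centered cloud.

The largest eigenvalue of a symmetric matrix $B$ is $\lambda(B)$. We write $\|M\|_F$ for the Frobenius norm, and $\|M\|_{S_t}$ for the $\ell_t$ norm of the singular values.

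A displacement $\Xi=(\xi_i)_i$ is measured in three ways:
$$\|\Xi\|_\infty=\max_i|\xi_i|,\qquad \|\Xi\|_2^2=\operatorname{avg}|\xi_i|^2,\qquad \|\Xi\|_{\rm sp}^2=\lambda(\operatorname{avg}\xi_i\xi_i^T).$$
One has $\|\Xi\|_{\rm sp}\le\|\Xi\|_2\le\|\Xi\|_\infty$. We use $\|\cdot\|_2$ for tuples of scalars too.

For a nonempty index set $J$, let $\bar x_J$ be the mean of $(x_i)_{i\in J}$, and $\sigma_J^2$ the top eigenvalue of their covariance matrix, normalized by $\#J$.

### 2.2 Requirements on a median

**Definition 1 (Stability, robustness).** A *center* is a map $T:(\mathbb R^d)^n\to\mathbb R^d$. It is *$L$-stable* for a norm if $|T(X)-T(X')|\le L\|X-X'\|$ for all $X,X'$. It is *$(\eta,A)$-robust* if
$$|T(X)-\bar x_J|\le A\,\sigma_J\qquad\text{for all }X\text{ and all }J\text{ with }\#J\ge(1-\eta)n .$$

The points outside $J$ are arbitrary. In particular, if at least $(1-\eta)n$ points coincide, a robust center returns their common position.

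**Problem 1 (Parameterized median).** For each $\eta\in(0,1/2)$, find an efficiently computable center which is stable and robust, with constants depending on $\eta$ only.

### 2.3 Spherical clusters

For a parameter $0<\eta<1-1/n$, the SC center is the unique minimizer [1] of
$$F(c)=\sum_i\max\Big(0,\ |x_i-c|^2-\frac{\eta}{n-1}\sum_j|x_j-c|^2\Big).$$
It does not solve Problem 1.

**Proposition 1.** If $x_1=\dots=x_{n-1}=0$, the norm of the SC center tends to infinity with $|x_n|$.

The subspace-embedded version of the model [1] nevertheless points to a solution. Let $P$ be the projector onto the subspace and $\rho$ the radius, and give the two terms of the cost equal weight. A point at displacement $z$ from the center then costs
$$|z-Pz|^2+\max(0,|Pz|^2-\rho^2)=|z|^2-\min_{0\le w\le1}\big(w\,z^TPz+(1-w)\rho^2\big).$$
For a fixed center and radius, the fit is thus a game. One player picks a subspace, and the other picks inlier weights. For lines, relaxing $P$ to a positive semidefinite matrix gives a program of the type used in [10].

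We modify this game in three ways. We play it on differences of points, which removes the unknown center. We regularize both players. Finally, we return the mean of the inliers.

## 3 The spectral median

Fix $\eta\in(0,1/2)$, and put
$$\gamma=1-2\eta,\qquad p=\max(2,\lceil\log_2d\rceil),\qquad q=\frac p{p-1}.$$

### 3.1 Inlier weights and radius

Let $\mathcal W$ be the polytope of point weights $u_i$ and pair weights $a_{ij}$ such that, for all $i,j$,
$$0\le a_{ij}\le u_i\le1,\qquad \operatorname{avg}_i u_i\ge1-\eta,\qquad \operatorname{avg}_j a_{ij}\ge(1-\eta)u_i .$$
Thus most points are kept, and each kept point is paired with most points. With $z_{ij}=(x_i-x_j)/\sqrt2$, define
$$B_X(a)=\operatorname{avg}a_{ij}^2z_{ij}z_{ij}^T,\qquad r(X)=\min_{(u,a)\in\mathcal W}\lambda(B_X(a))^{1/2},\qquad m(X,u)=\frac{\operatorname{avg}u_i^2x_i}{\operatorname{avg}u_i^2}.$$
For $a\equiv1$, the matrix $B_X(a)$ is the covariance of $X$. The *radius* $r(X)$ is therefore a trimmed standard deviation.

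### 3.2 Strong convexity and optimization

The weights attaining $r(X)$ need not be unique. To select them stably, we smooth the top eigenvalue:
$$h(B)=\max_{M\succeq0}\ \langle M,B\rangle-\mathcal R(M),\qquad \mathcal R(M)=\tfrac12\|M\|_F^2+\tfrac12\|M\|_{S_q}^2 .$$
For $\rho>0$, consider on $\mathcal W$ the function
$$G_{X,\rho}(u,a)=h\big(B_X(a)/\rho^2\big)+\frac1{2\eta}\|1-u\|_2^2 .$$
Its first term is a maximum of convex quadratics in $a$, and its second term is strongly convex in $u$. Hence all its minimizers share the same $u$.

**Definition 2 (Spectral median).** If $r(X)>0$, let $(u,a)$ minimize $G_{X,r(X)}$ over $\mathcal W$. If $r(X)=0$, take any $(u,a)\in\mathcal W$ with $B_X(a)=0$. The *spectral median* is $T_\eta(X)=m(X,u)$.

### 3.3 Main result

**Theorem 1.** Let $n,d\ge1$, $0<\eta<1/2$ and $\kappa=210\sqrt\eta/\gamma^2$. The center $T_\eta$ is well defined and has the following properties.

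1. *Robustness.* It is $(\eta,\,8\sqrt\eta/\gamma^2)$-robust.
2. *Stability.* For all clouds $X,X'$, with $\Xi=X-X'$,
$$|T_\eta(X)-T_\eta(X')-\bar\xi|\le\kappa\,\min\big(\|\Xi^\circ\|_2,\ \sqrt p\,\|\Xi^\circ\|_{\rm sp}\big).$$
In particular, it is $\sqrt{1+\kappa^2}$-stable for $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $(1+\kappa\sqrt p)$-stable for $\|\cdot\|_{\rm sp}$.
3. *Symmetry.* It commutes with similarities of $\mathbb R^d$ and does not depend on the order of the points.
4. *Complexity.* For rational $X$ and $\eta$, it can be computed within distance $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.

Taking all indices for $J$ shows that $T_\eta$ tends to the center of mass as $\eta\to0$.

The spectral bound matters for measurement noise. When $n\ge d$, independent Gaussian errors of size $t$ on each coordinate typically give $\|\Xi\|_2\approx t\sqrt d$, whereas $\|\Xi\|_{\rm sp}=O(t)$.

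For $\eta\le1/4$, Theorem 1 gives $A=O(\sqrt\eta)$, and $L=1+O(\eta)$ for $\|\cdot\|_2$. Neither order can be improved, even on the line.

**Proposition 2 (Optimality).** Let $0<\eta<1/2$, with $\eta n$ an integer. Every $(\eta,A)$-robust center has $A\ge\sqrt\eta$. If it is $L$-stable for $\|\cdot\|_2$, then $L\ge(1-2\eta)^{-1/2}\ge1+\eta$. For even $n$, no center is $(1/2,A)$-robust.

## 4 Comparison with geometric medians

### 4.1 Tukey depth and heavy tails

Robustness implies a guarantee which, like Tukey depth, only counts points in half-spaces.

**Corollary 1.** Let $\eta\le1/4$, $y\in\mathbb R^d$ and $s>0$. Assume that for every unit vector $v$, at most $\eta n/16$ indices satisfy $|\langle v,x_i-y\rangle|>s$. Then $|T_\eta(X)-y|\le600\,s$.

Under this assumption, $T_\eta(X)$ is within $601s$ of every halving hyperplane, and of every point of Tukey depth larger than $\eta n/16$. Applied to block means, it attains the optimal rate of Lugosi and Mendelson [21].

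**Corollary 2.** There are absolute constants $C,c>0$ for which the following holds. Draw $N$ independent points from a law with mean $\mu$ and covariance $\Sigma$, and let $k$ divide $N$. Let an adversary replace at most $k/128$ points. Apply $T_{1/4}$ to the means of $k$ fixed blocks of equal size. With probability at least $1-e^{-ck}$, the result is within
$$C\Big(\sqrt{\operatorname{tr}\Sigma/N}+\sqrt{k\,\lambda(\Sigma)/N}\Big)$$
of $\mu$. As a function of the $N$ points, this estimator is $C$-stable for $\|\cdot\|_2$.

### 4.2 The Fermat-Weber point

A median may also be judged by its *Fermat-Weber cost* $\operatorname{avg}|x_i-c|$. For this criterion, the classical power means realize the optimal trade-off up to constants.

**Theorem 2.** For $0<\varepsilon<1$ and all $n,d$, the minimizer of $c\mapsto\operatorname{avg}|x_i-c|^{1+\varepsilon}$ is $\frac{1+\varepsilon}{2\sqrt\varepsilon}$-stable for $\|\cdot\|_\infty$. Its Fermat-Weber cost is at most $\frac{1+\varepsilon}{1-\varepsilon}$ times the minimum.

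Conversely, let $d\ge2$, let $4$ divide $n$, and let $0<\varepsilon\le1/49$. If a center is $L$-stable for $\|\cdot\|_\infty$ and its cost is always within a factor $1+\varepsilon$ of the minimum, then $L\ge1/(7\sqrt\varepsilon)$.

## 5 Outlook

A parameterized high dimensional median of the kind envisioned in [1] exists. It can be computed in polynomial time, and the dimension affects neither its robustness nor its stability for $\|\cdot\|_2$.

Several questions remain. We do not know whether the factor $\sqrt{\log d}$ is necessary for the spectral norm. Our upper and lower bounds also differ as $\eta\to1/2$. On the practical side, the constants are not optimized, the convex programs have $n^2+n$ variables, and we have not implemented them. A near-linear algorithm would make $T_\eta$ usable within the mixtures of clusters which motivate [1].

# Supporting Information

## 6 Algorithms and proofs

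Section 6.1 proves the estimates on weights, and Section 6.2 deduces the results of Sections 2 and 3. Section 6.3 gives the algorithm. Section 6.4 proves the results of Section 4.

We use three standard facts. First, by Cauchy-Schwarz in each direction, scalars $t_i$ and vectors $\xi_i$ satisfy
$$|\operatorname{avg}t_i\xi_i|\le\|t\|_2\,\|\Xi\|_{\rm sp}.\tag{1}$$
The same holds for families indexed by pairs. Second, Hölder's inequality and $d^{1/p}\le2$ give
$$\|M\|_{S_1}\le2\|M\|_{S_q}.\tag{2}$$
Third, for $1<q\le2$ and all matrices $M,H$, the inequality of Ball, Carlen and Lieb [19] gives
$$\tfrac12\big(\|M+H\|_{S_q}^2+\|M-H\|_{S_q}^2\big)\ge\|M\|_{S_q}^2+(q-1)\|H\|_{S_q}^2 .\tag{3}$$
Thus the differentiable function $\frac12\|\cdot\|_{S_q}^2$ is strongly convex for its own norm, with modulus $q-1\ge1/p$.

### 6.1 Lemmas and propositions

**Lemma 1 (Radius).** If $\#J\ge(1-\eta)n$, then $r(X)\le\sigma_J$. Moreover, $|r(X)-r(X')|\le\|(X-X')^\circ\|_{\rm sp}$.

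*Proof.* The indicators $u=1_J$ and $a=1_{J\times J}$ form a point of $\mathcal W$. The matrix $B_X(a)$ is then $(\#J/n)^2$ times the covariance of $(x_i)_{i\in J}$, which proves the first claim.

For fixed $a$, the map $X\mapsto\lambda(B_X(a))^{1/2}$ is a seminorm. Since $0\le a_{ij}\le1$, it is at most $\|X^\circ\|_{\rm sp}$. Each of these maps therefore satisfies the second claim, and so does their minimum. ∎

Define the spread of a weighted cloud by
$$\Gamma(X,u)=\big\|\big(u_i(x_i-m(X,u))\big)_i\big\|_{\rm sp}.$$

**Lemma 2 (From pairs to points).** For $(u,a)\in\mathcal W$, one has $\Gamma(X,u)\le\frac2\gamma\lambda(B_X(a))^{1/2}$.

*Proof.* Fix a unit vector $v$. Put $f_i=\langle v,x_i-m(X,u)\rangle$ and $g_i=\operatorname{avg}_ja_{ij}|f_i-f_j|$. By Jensen's inequality, $\|g\|_2^2\le2\lambda(B_X(a))$.

Fix $i,k$. The numbers $u_ka_{ij}$ and $u_ia_{kj}$ lie in $[0,u_iu_k]$, and each has average over $j$ at least $(1-\eta)u_iu_k$. Their minimum $b_j$ thus has average at least $\gamma u_iu_k$. Hence
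$$\gamma u_iu_k|f_i-f_k|\le\operatorname{avg}_jb_j\big(|f_i-f_j|+|f_k-f_j|\big)\le u_kg_i+u_ig_k .$$
Square this inequality and average over $i,k$. Since $\operatorname{avg}u_i^2f_i=0$, we get
$$2\gamma^2\|u\|_2^2\operatorname{avg}u_i^2f_i^2\le4\|u\|_2^2\|g\|_2^2 .$$
Therefore $\operatorname{avg}u_i^2f_i^2\le4\lambda(B_X(a))/\gamma^2$. ∎

**Lemma 3 (Weighted means).** Let $u,u'\in[0,1]^n$ have averages at least $1-\eta$, and let $\Xi=X-X'$. Then
$$\gamma\,|m(X,u)-m(X',u')-\bar\xi|\le\|u-u'\|_2\big(\Gamma(X,u)+\Gamma(X',u')\big)+\sqrt{2\eta}\,\|\Xi^\circ\|_{\rm sp}.$$

*Proof.* Write $m,m'$ for the two means. Since $\operatorname{avg}u_i^2(x_i-m)=0$,
$$\operatorname{avg}u_iu_i'(x_i-m)=\operatorname{avg}(u_i'-u_i)\,u_i(x_i-m).$$
By (1), this vector has norm at most $\|u-u'\|_2\Gamma(X,u)$. The same holds with primed and unprimed quantities exchanged. The difference of the two vectors is
$$\operatorname{avg}u_iu_i'(\xi_i-m+m')=\operatorname{avg}(u_iu_i'-1)(\xi_i-\bar\xi)-(\operatorname{avg}u_iu_i')(m-m'-\bar\xi).$$
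Now $1-u_iu_i'$ lies in $[0,1]$ and is at most $(1-u_i)+(1-u_i')$. Thus $\operatorname{avg}u_iu_i'\ge\gamma$ and $\operatorname{avg}(1-u_iu_i')^2\le2\eta$. Applying (1) to the first term on the right concludes. ∎

We now study the optimal weights for any radius $\rho\ge r(X)$. A *solution* for $(X,\rho)$ is a triple $(u,a,M)$ defined as follows.

- If $\rho>0$, then $(u,a)$ minimizes $G_{X,\rho}$ over $\mathcal W$, and $M$ is the maximizer defining $h(B_X(a)/\rho^2)$.
- If $\rho=0$, then $(u,a)\in\mathcal W$ satisfies $B_X(a)=0$, and $M=0$.

To a solution we attach $\theta=(1-u,M)$. We equip such pairs with the norm $\mathcal N$ given by
$$\mathcal N(\theta)^2=\tfrac1\eta\|1-u\|_2^2+\|M\|_F^2+\|M\|_{S_q}^2,$$
and set $Q=\frac12\mathcal N^2$. We write $|z|_M^2=z^TMz$, and drop the indices $ij$ in averages over pairs.

**Lemma 4 (Optimality conditions).** A solution satisfies $\mathcal N(\theta)\le\sqrt5$ and $\lambda(B_X(a))\le4\rho^2$. For all $(u',a')\in\mathcal W$ and $M'\succeq0$, with $\theta'=(1-u',M')$,
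$$\rho^2\langle\nabla Q(\theta),\theta-\theta'\rangle\le\operatorname{avg}\big(2aa'|z|_M^2-a^2|z|_M^2-a^2|z|_{M'}^2\big).\tag{4}$$

*Proof.* On $\mathcal W$, one has $\|1-u\|_2^2\le\eta$. If $\rho=0$, then $M=0$ and all products $az$ vanish, so the claims hold. Assume $\rho>0$.

For $B\succeq0$, we have $\lambda(B)^2/4\le h(B)\le2\lambda(B)^2$. For the lower bound, take $M=\frac12\lambda(B)vv^T$ with $v$ a top unit eigenvector. For the upper bound, (2) gives $\langle M,B\rangle\le2\lambda(B)\|M\|_{S_q}$.

Evaluating $G_{X,\rho}$ at weights attaining $r(X)$ now gives $\min G_{X,\rho}\le5/2$. Hence $\lambda(B_X(a))\le\sqrt{10}\,\rho^2\le4\rho^2$. Optimality of $M$ among its multiples gives $h(B_X(a)/\rho^2)=\mathcal R(M)$. Hence $Q(\theta)=\min G_{X,\rho}\le5/2$.

As $\mathcal R$ is strongly convex, $h$ is differentiable, and its gradient is the maximizer. The first-order conditions for $(u,a)$ and for $M$ therefore read
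$$\tfrac{\rho^2}\eta\operatorname{avg}(1-u_i)(u_i'-u_i)\le2\operatorname{avg}a(a'-a)|z|_M^2,$$
$$\rho^2\langle\nabla\mathcal R(M),M-M'\rangle\le\operatorname{avg}a^2\big(|z|_M^2-|z|_{M'}^2\big).$$
Their sum is (4). ∎

The next proposition is the core of the argument. The differences $z$ are unbounded because of the outliers, but in the final inequality they only occur through the products $az$, which Lemma 4 controls.

**Proposition 3 (Sensitivity).** Let $(u,a,M)$ and $(u',a',M')$ be solutions for $(X,\rho)$ and $(X',\rho')$, with $\rho\ge\rho'$. Put $\Xi=X-X'$ and
$$\delta=\max\Big(\rho-\rho',\ \min\big(\|\Xi^\circ\|_2,\sqrt p\,\|\Xi^\circ\|_{\rm sp}\big)\Big).$$
Then $\rho\,\|u-u'\|_2\le26\sqrt\eta\,\delta$, and $|m(X,u)-m(X',u')-\bar\xi|\le\kappa\delta$.

*Proof.* Let $\zeta=z-z'$. The matrix $\operatorname{avg}\zeta\zeta^T$ is the covariance of $\Xi$. Note also that $\|\Xi^\circ\|_{\rm sp}\le\delta$.

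*Step 1: adding the optimality conditions.* Add (4) to the same inequality with the two solutions exchanged. For $K=M$ and $K=M'$, use
$$a^2|z|_K^2+a'^2|z'|_K^2\ge2aa'\,z^TKz' .$$
The right-hand side of the sum is then at most $2\operatorname{avg}aa'(z^TM\zeta-z'^TM'\zeta)$. Substituting $z'=z-\zeta$ and putting $C=\operatorname{avg}(az)(a'\zeta)^T$, we obtain
$$\rho^2\langle\nabla Q(\theta),\theta-\theta'\rangle+\rho'^2\langle\nabla Q(\theta'),\theta'-\theta\rangle\le2\langle M-M',C\rangle+2\operatorname{avg}aa'|\zeta|_{M'}^2 .\tag{5}$$

*Step 2: the left-hand side.* Let $D=Q(\theta')-Q(\theta)-\langle\nabla Q(\theta),\theta'-\theta\rangle$. By (3),
$$2D\ge\tfrac1\eta\|u-u'\|_2^2+\|M-M'\|_F^2+\tfrac1p\|M-M'\|_{S_q}^2 .\tag{6}$$
Since $\mathcal N$ is a norm, $\langle\nabla Q(\theta),\theta\rangle=\mathcal N(\theta)^2$ and $\langle\nabla Q(\theta),\theta'\rangle\le\mathcal N(\theta)\mathcal N(\theta')$. Thus $2D\ge(\mathcal N(\theta)-\mathcal N(\theta'))^2$. By Lemma 4, it follows that
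$$|Q(\theta)-Q(\theta')|\le\sqrt5\,\sqrt{2D}.$$
Set $y=\rho\sqrt{2D}$. By convexity of $Q$, and because $\rho^2-\rho'^2\le2\rho\delta$, the left-hand side of (5) is at least
$$\rho^2D+(\rho^2-\rho'^2)\big(Q(\theta)-Q(\theta')\big)\ge\tfrac12y^2-2\sqrt5\,\delta y .$$

*Step 3: the right-hand side.* For any vector $v$, (1) and Lemma 4 give
$$|Cv|\le2\rho\,\big(\operatorname{avg}\langle\zeta,v\rangle^2\big)^{1/2}.$$
Hence $\|C\|_F\le2\rho\|\Xi^\circ\|_2$ and $\|C\|_{S_\infty}\le2\rho\|\Xi^\circ\|_{\rm sp}$. By (6) and (2),
$$\|M-M'\|_F\le\sqrt{2D},\qquad\|M-M'\|_{S_1}\le2\sqrt p\,\sqrt{2D}.$$
Taking the better of the two pairings yields $\langle M-M',C\rangle\le4\delta y$. Moreover, by (2) and Lemma 4,
$$\operatorname{avg}aa'|\zeta|_{M'}^2\le\operatorname{tr}(M')\,\|\Xi^\circ\|_{\rm sp}^2\le2\sqrt5\,\delta^2 .$$

*Step 4: conclusion.* Inequality (5) becomes
$$y^2\le(16+4\sqrt5)\,\delta y+8\sqrt5\,\delta^2\le25\delta y+18\delta^2,$$
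so that $y\le26\delta$. The first claim follows from (6).

By Lemmas 2 and 4, both spreads are at most $4\rho/\gamma$. Lemma 3 then gives
$$|m(X,u)-m(X',u')-\bar\xi|\le\frac{208\sqrt\eta\,\delta}{\gamma^2}+\frac{\sqrt{2\eta}\,\delta}\gamma\le\kappa\delta.\qquad∎$$

### 6.2 Proofs of the main results

**Proof of Theorem 1, items 1–3.** Apply Proposition 3 with the radii $r(X)$ and $r(X')$, exchanging the clouds if necessary. By Lemma 1, $\delta=\min(\|\Xi^\circ\|_2,\sqrt p\,\|\Xi^\circ\|_{\rm sp})$. For $X=X'$, this shows that $T_\eta$ is well defined. In general, it gives the inequality of item 2.

The stability constants follow from $\|\Xi\|_2^2=|\bar\xi|^2+\|\Xi^\circ\|_2^2$, and from $\max(|\bar\xi|,\|\Xi^\circ\|_{\rm sp})\le\|\Xi\|_{\rm sp}$.

For item 1, let $u$ be the weights of Definition 2, and apply Lemma 3 with $X'=X$ and $u'=1_J$. Then $m(X,u')=\bar x_J$ and $\Gamma(X,u')\le\sigma_J$. Lemmas 1, 2 and 4 give $\Gamma(X,u)\le4\sigma_J/\gamma$. Finally, $\|u-u'\|_2^2\le\operatorname{avg}|u_i-u_i'|\le2\eta$. Therefore
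$$|T_\eta(X)-\bar x_J|\le\frac{\sqrt{2\eta}}\gamma\Big(\frac4\gamma+1\Big)\sigma_J\le\frac{8\sqrt\eta}{\gamma^2}\,\sigma_J .$$

For item 3, a similarity conjugates $B_X(a)/r(X)^2$ by an orthogonal matrix, which leaves $h$ unchanged. It also preserves the condition $B_X(a)=0$. In both cases the weights of Definition 2 are unchanged. A permutation of the points permutes these weights. ∎

**Proof of Proposition 1.** Let $x_n\ne0$. At $c=0$, the second argument of the maximum is negative for $i<n$ and positive for $i=n$. Thus $F$ is smooth near the origin, and
$$\nabla F(0)=-2\Big(1-\frac\eta{n-1}\Big)x_n\neq0 .$$
The SC center is therefore nonzero. As it commutes with orthogonal maps and dilations, its norm is a positive multiple of $|x_n|$. ∎

**Proof of Proposition 2.** Fix a unit vector $e$. Let $X_k$ have its first $k$ points at $e$ and the others at $0$. Robustness forces $T(X_{\eta n})=0$ and $T(X_{n-\eta n})=e$. For $\eta=1/2$, this is a contradiction.

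Otherwise, the two clouds are at distance $\sqrt{1-2\eta}$ for $\|\cdot\|_2$, which bounds $L$. Robustness for $X_{\eta n}$, with all indices in $J$, gives $\eta\le A\sqrt{\eta(1-\eta)}$, which bounds $A$. ∎

### 6.3 Algorithm: pseudo-code and complexity

> **Algorithm 1: SpectralMedian**$(X,\eta,\varepsilon)$
>
> 1. Pick rationals $\tau,\tau'>0$ of polynomial size such that $\kappa\tau\le\varepsilon/2$ and $2\operatorname{diam}(X)\sqrt{\tau'}/\gamma\le\varepsilon/2$.
> 2. Minimize $\lambda(B_X(a))^{1/2}$ over $\mathcal W$, to obtain a rational $\rho\in[r(X)+\tau/2,\ r(X)+\tau]$.
> 3. Find $(\hat u,\hat a)\in\mathcal W$ with $G_{X,\rho}(\hat u,\hat a)\le\min G_{X,\rho}+\tau'$.
> 4. Return $m(X,\hat u)$.

**Proof of Theorem 1, item 4.** Let $u$ be the exact optimal weights for $(X,\rho)$. Proposition 3, applied to $X$ with the radii $\rho$ and $r(X)$, gives $|m(X,u)-T_\eta(X)|\le\kappa\tau$.

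Strong convexity gives $\|\hat u-u\|_2^2\le2\eta\tau'\le\tau'$. Every spread is at most $\operatorname{diam}(X)$, so Lemma 3 gives $|m(X,\hat u)-m(X,u)|\le\varepsilon/2$. The output is thus within $\varepsilon$ of $T_\eta(X)$.

Steps 2 and 3 minimize convex functions over an explicit rational polytope with nonempty interior. The ellipsoid method does so in time polynomial in the input size and the number of bits of precision, provided the functions can be evaluated within such a time bound [20]. This is the case for an eigenvalue. It is also the case for $h(B)$, which is the maximum of a concave function over the convex body $\{M\succeq0:\|M\|_F\le1+2\|B\|_F\}$. ∎

### 6.4 Proofs of the comparison results

The passage from slabs to covariances follows the Gaussian rounding argument of [22, 11].

**Proof of Corollary 1.** Assume $y=0$, and put $\beta=\eta/16$ and $R=s/\beta$. For $|v|\le1$, the hypothesis gives $\operatorname{avg}\min(|\langle v,x_i\rangle|,R)\le s+\beta R=2s$. For arbitrary $v$, this average is at most $2s\max(1,|v|)$.

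Let $M\succeq0$ have trace one, and draw $v$ from the Gaussian law $N(0,M)$. Then $\mathbb E\max(1,|v|)\le2$. A standard normal variable $g$ satisfies $\mathbb E\min(|g|,1)\ge1/2$, so that
$$\mathbb E\min(|\langle v,x_i\rangle|,R)\ge\tfrac12\min(|x_i|_M,R).$$
Thus $\operatorname{avg}\min(|x_i|_M,R)\le8s$, and
$$\min_{w\in[0,1]^n}\operatorname{avg}\big(w_i|x_i|_M^2+(1-w_i)R^2\big)=\operatorname{avg}\min(|x_i|_M^2,R^2)\le8\beta R^2 .$$
By the minimax theorem, some $w\in[0,1]^n$ satisfies
$$\lambda(\operatorname{avg}w_ix_ix_i^T)+R^2\operatorname{avg}(1-w_i)\le8\beta R^2 .$$

The set $J=\{i:w_i\ge1/2\}$ misses at most $16\beta n=\eta n$ indices, and $\lambda(\operatorname{avg}1_J(i)x_ix_i^T)\le16s^2/\beta$. Since $\#J\ge3n/4$, we get $\sigma_J\le18.5\,s/\sqrt\eta$.

For a unit vector $v$, separate the points inside and outside the slab. Cauchy-Schwarz gives
$$|\operatorname{avg}1_J(i)\langle v,x_i\rangle|\le s+\sqrt\beta\cdot4s/\sqrt\beta=5s,$$
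whence $|\bar x_J|\le7s$. Theorem 1 then yields $|T_\eta(X)|\le7s+32\sqrt\eta\,\sigma_J\le600s$. ∎

**Proof of Corollary 2.** If $\Sigma=0$, the error bound follows from robustness. Otherwise, let $y_1,\dots,y_k$ be the block means before corruption, and put
$$s=512\Big(\sqrt{\operatorname{tr}\Sigma/N}+\sqrt{k\lambda(\Sigma)/N}\Big),\qquad Z=\sup_{|v|\le1}\frac1k\sum_j\min\Big(\frac{|\langle v,y_j-\mu\rangle|}s,1\Big).$$
As in [21], symmetrization and the contraction inequality give
$$\mathbb EZ\le\frac1s\Big(\sqrt{k\lambda(\Sigma)/N}+2\sqrt{\operatorname{tr}\Sigma/N}\Big)\le\frac1{256}.$$
By the bounded differences inequality, $Z\le1/128$ with probability at least $1-\exp(-2^{-15}k)$. The adversary affects at most $k/128$ blocks. On this event, Corollary 1 applies with $\eta=1/4$ and $y=\mu$.

Finally, taking block means does not increase $\|\cdot\|_2$, by Jensen's inequality. Stability therefore follows from Theorem 1. ∎

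**Proof of Theorem 2.** *Stability.* The minimizer $c$ satisfies $\sum_i\psi(c-x_i)=0$, where $\psi(x)=|x|^{\varepsilon-1}x$ and $\psi(0)=0$. The derivative of $\psi$ is symmetric, with eigenvalues between $\varepsilon|x|^{\varepsilon-1}$ and $|x|^{\varepsilon-1}$. It is integrable along every segment.

Hence, for $w=b-b'\ne0$, we have $\psi(b)-\psi(b')=Hw$, where $\varepsilon\ell\,\mathrm{Id}\preceq H\preceq\ell\,\mathrm{Id}$ for some $\ell>0$. Expanding $(H-\varepsilon\ell\,\mathrm{Id})(\ell\,\mathrm{Id}-H)\succeq0$ gives Kantorovich's bound
$$(1+\varepsilon)\ell\langle Hw,w\rangle\ge|Hw|^2+\varepsilon\ell^2|w|^2\ge2\sqrt\varepsilon\,\ell\,|Hw|\,|w| .$$
So the angle between $Hw$ and $w$ is at most $\arccos\omega$, where $\omega=2\sqrt\varepsilon/(1+\varepsilon)$.

Let $c,c'$ be the minimizers for $X,X'$, and suppose that $\|X-X'\|_\infty<\omega|c-c'|$. Each vector $(c-x_i)-(c'-x_i')$ is then nonzero, and makes an angle smaller than $\arcsin\omega$ with $c-c'$. Thus each vector $\psi(c-x_i)-\psi(c'-x_i')$ has a positive inner product with $c-c'$. These vectors sum to zero, a contradiction.

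*Cost.* Let $c^*$ be a Fermat-Weber point. We may assume $c\neq c^*$, and rescale so that $|c-c^*|=1$. Put $\alpha_i=|x_i-c|$ and $\beta_i=|x_i-c^*|$, so that $|\alpha_i-\beta_i|\le1\le\alpha_i+\beta_i$. Optimality of $c$ gives $\operatorname{avg}\int_{\beta_i}^{\alpha_i}t^\varepsilon dt\le0$. Hence
$$\operatorname{avg}(\alpha_i-\beta_i)\le\operatorname{avg}\int_{\beta_i}^{\alpha_i}(1-t^\varepsilon)\,dt .$$
If $\alpha_i\ge\beta_i$, the integral is at most $\int_0^1(1-t^\varepsilon)dt\le\varepsilon$. Otherwise it is at most $\varepsilon\beta_i$, because $t^\varepsilon-1\le\varepsilon t$. In both cases it is at most $\varepsilon(\alpha_i+\beta_i)$. This gives the factor $(1+\varepsilon)/(1-\varepsilon)$.

*Lower bound.* We quantify the classical instability of nearly collinear points [3]. Let $t=7\sqrt\varepsilon\le1$, and take $n/4$ copies of each point of
$$X=\big((-1,t),(-1,-t),(1,0),(1,0)\big),\qquad X'=\big((-1,0),(-1,0),(1,t),(1,-t)\big).$$
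Then $\|X-X'\|_\infty=t$. The distances from $(1,0)$ to the four points of $X$ sum to at most $4+t^2/2$.

Consider a point with first coordinate $x\le1/2$. By symmetry and convexity, projecting it onto the first axis does not increase its sum of distances. This sum is therefore at least
$$2\sqrt{(1+x)^2+t^2}+2(1-x)\ \ge\ 2\sqrt{9/4+t^2}+1\ \ge\ 4+0.6\,t^2 .$$
It exceeds the minimum by a factor of at least $1+t^2/45>1+\varepsilon$.

The center of $X$ thus has first coordinate above $1/2$. Symmetrically, the center of $X'$ has first coordinate below $-1/2$. Hence $L\ge1/t$. ∎
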